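# Sparse Density Estimation with Measurement Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a sparse Gaussian mixture can be recovered from one contaminated sample when the law of the measurement error is unknown. The error is only assumed to be independent, centered, and sub-Gaussian with variance proxy $\tau$ up to a bounded term. The answer depends on the spread $v$ between the largest and the smallest component variance. For generic mixtures, we construct a list of $L=\lfloor \tau/v\rfloor+1$ candidates, one of which converges to the truth at the rate $n^{-1/(2L)}$. Neither the length nor the rate can be improved once the bounded term is allowed to be large enough. In particular, when $\tau<v$, the weights are estimated at the parametric rate and the support is recovered, with constants free of the dictionary size. For any two finite Gaussian mixtures, generic or not, we also find the critical $\tau$ at which measurement errors can make them indistinguishable. The proofs rest on the complex zeros of the moment generating function.

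## 1 Introduction

Finite mixtures are a standard description of heterogeneous and multi-modal data. When the components come from a large dictionary, the SPADES estimator of Bunea et al. (2010) selects a few of them by penalizing an $L_2$ criterion. Yang et al. (2019) consider this problem when only $X_i=Z_i+\varepsilon_i$ is observed. Their corrected sparse density estimator does not use the law of the error. Its justification is that the error functions $e_j=h_j*f-h_j$ are roughly orthogonal to the dictionary $\{h_j\}$. The proof of their support recovery theorem needs the biases $|Eh_j(X)-Eh_j(Z)|$ to be as small as the sampling noise.

This leaves a natural question. *Can the weights be recovered when the error has a fixed size and an unknown law?* The Gaussian dictionary in the experiments of Yang et al. has unequal variances, which they use to make their penalty weights meaningful. We show that this feature also decides the question.

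Let $v$ be the difference between the largest and the smallest variance in the mixture, and suppose that $Ee^{x\varepsilon}\le \exp(K|x|+\tau x^2/2)$. If $\tau<v$, a generic mixture can be estimated at the rate $n^{-1/2}$, however large $K$ is. The individual variances need not be distinct or known. Each time $\tau$ reaches another multiple of $v$, one more candidate has to be reported, and the minimax rate drops to $n^{-1/4}$, then to $n^{-1/6}$, and so on.

Earlier work on deconvolution with an unknown error law uses other structure. Butucea and Matias (2005) and Meister (2006) know the law up to scale and obtain logarithmic rates. Delaigle and Hall (2016) assume symmetric errors. Symmetry also underlies the location mixtures of Bordes et al. (2006) and Hunter et al. (2007). Gassiat et al. (2022) dispense with symmetry, but need a multivariate signal with tails lighter than Gaussian. The closest identifiability result is that of Bruni and Koch (1985) for continuous Gaussian mixtures with bounded parameters, which corresponds to $\tau=0$ and gives no rate. Aragam and Tai (2023) give each of two equal-variance components its own bounded blur, and show that recovering the components takes superpolynomially many observations. The sharp rates of Wu and Yang (2020) and Bui (2026) allow an unknown common variance, hence an unknown error that is exactly Gaussian. None of these works gives the threshold, the list length or the rates obtained here.

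Several of our tools are borrowed. Separating a convolution through its zeros is familiar in signal processing, see Lane and Bates (1987). Factorization of exponential sums goes back to Ritt (1927), and estimation by a short list follows Charikar et al. (2017). Lemma 2 belongs to the greatest common divisor theorems of Noguchi et al. (2008), Levin and Wang (2020) and Guo et al. (2021). We claim no novelty for it, and include a direct proof by the Wronskian method of Corvaja and Zannier (2008). Lemma 3 adapts the uncertainty principle of Hardy (1933). The positivity argument in Theorem 1 is in the spirit of Diamond and Essén (1978).

Section 2 sets up the model, determines which mixtures can be confused, and defines the estimator. Section 3 gives the upper and lower bounds and the support recovery result. Section 4 applies them to the Gaussian mixture of Yang et al. Section 5 is a summary, and all proofs are in the Appendix.

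## 2 Density Estimation

### 2.1 Mixture models

We observe i.i.d. real variables $X_i=Z_i+\varepsilon_i$, $1\le i\le n$. Assume that

- **(H.1):** $Z$ has the law $h_\theta=\sum_{j=1}^s\beta_jN(\mu_j,t_j)$. The weights are positive and sum to one, the variances $t_j$ are positive, and the points $\gamma_j=(\mu_j,t_j)$ are distinct.
- **(H.2):** $\varepsilon$ is independent of $Z$, and its law $f$ belongs to
$$\mathcal F=\mathcal F(\tau,K)=\big\{f:\ E\varepsilon=0,\ \ Ee^{x\varepsilon}\le e^{K|x|+\tau x^2/2}\text{ for all }x\in\mathbb R\big\}.$$

Here $\tau,K\ge0$. The class $\mathcal F(0,K)$ consists of all centered laws on $[-K,K]$. An error may be discrete or asymmetric, and its characteristic function may vanish.

The parameter is $\theta=(\beta_j,\mu_j,t_j)_{j\le s}$, with $s$ unknown. The parameter space is the disjoint union over $s$ of the sets described in (H.1), each with its Euclidean topology. A dictionary of size $W$ restricts the $\gamma_j$ to $W$ given points. Write
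$$m(\theta)=\sum_j\beta_j\mu_j,\qquad \bar t=\sum_j\beta_jt_j,\qquad v(\theta)=\max_jt_j-\min_jt_j .$$
We call $v(\theta)$ the *spread*.

When $\tau>0$, a common part of the variances can be moved into the error. We therefore use the pseudometric
$$d(\theta,\theta')=1\wedge\min_\pi\sum_{j}\Big(|\beta_j-\beta'_{\pi(j)}|+|\mu_j-\mu'_{\pi(j)}|+|(t_j-\bar t)-(t'_{\pi(j)}-\bar t')|\Big),$$
where $\pi$ runs over permutations. We put $d=1$ if the numbers of components differ. On a dictionary with distinct means, $d$ is a metric.

### 2.2 Prime mixtures

Let $M_\theta$ and $M_f$ be the moment generating functions of $Z$ and $\varepsilon$. They are entire, and
$$M_\theta(z)=\sum_j\beta_j\chi_{\gamma_j}(z),\qquad \chi_{(\mu,t)}(z):=e^{\mu z+tz^2/2}.$$

A Gaussian density $h_j$ is never exactly orthogonal to its error function unless $\varepsilon=0$, because
$$\langle h_j,e_j\rangle=\frac1{2\pi}\int|\hat h_j|^2(\operatorname{Re}\hat f-1)<0 .$$
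The complex zeros of $M_\theta$ provide a substitute. If $M_\theta(\zeta)=0$, then $Ee^{\zeta X}=M_\theta(\zeta)M_f(\zeta)=0$ for every $f\in\mathcal F$. The difficulty is that $M_f$ has zeros too, and they may imitate those of another mixture.

For a subgroup $\Gamma\subset\mathbb R^2$, let $\mathbb R[\Gamma]$ be the ring of finite real combinations of the $\chi_\gamma$, $\gamma\in\Gamma$. Its units are the functions $c\chi_\gamma$ with $c\ne0$. If $\Gamma$ is finitely generated, this is a ring of Laurent polynomials and has unique factorization. For a nonzero element $A$, let $t^+(A)$ and $t^-(A)$ be the largest and smallest second coordinates of its exponents $\gamma$.

We call $\theta$ **$\Gamma$-prime** if $M_\theta/\chi_{\gamma_1}$ is an irreducible element of $\mathbb R[\Gamma]$. For a dictionary one can take $\Gamma$ to be generated by its points, and without one $\Gamma=\mathbb R^2$. We call the weights *generic* if $\beta_2/\beta_1,\dots,\beta_s/\beta_1$ are algebraically independent over $\mathbb Q$. Almost all weights are generic.

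**Lemma 1.** *Suppose that $\gamma_1,\dots,\gamma_s$ are not collinear.*

*(a) If $\Gamma$ is finitely generated and contains all $\gamma_j-\gamma_1$, then $\theta$ is $\Gamma$-prime for all weights outside a proper algebraic subset of the simplex.*

*(b) For generic weights, $\theta$ is $\mathbb R^2$-prime. Moreover, every nonzero multiple of $M_\theta$ in $\mathbb R[\mathbb R^2]$ with at most $s$ terms is a unit times $M_\theta$.*

*(c) If $s=3$, then $\theta$ is $\mathbb R^2$-prime for all weights.*

### 2.3 Which mixtures can be confused?

Given $\theta$ and $\theta'$, let $\Gamma$ be generated by all their exponents. Write $M_\theta/M_{\theta'}=A/B$ with $A,B$ coprime in $\mathbb R[\Gamma]$, and define
$$D(\theta,\theta')=\max\{t^+(A),t^+(B)\}-\min\{t^-(A),t^-(B)\}.$$

**Theorem 1.** *Let $\theta,\theta'$ be any two parameters satisfying (H.1).*

*(a) If $h_\theta*f=h_{\theta'}*f'$ with $f,f'\in\mathcal F(\tau,K)$, then $m(\theta)=m(\theta')$ and $\tau\ge D(\theta,\theta')$.*

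*(b) If $m(\theta)=m(\theta')$ and $\tau>D(\theta,\theta')$, then such $f,f'$ exist for some $K$.*

So the critical size of the error is found by reducing a fraction. Part (b) is not immediate, since $A$ and $B$ may have negative coefficients.

### 2.4 The estimator

We use an $\ell_2$-distance between moment sequences. For an entire function $F$, put
$$\|F\|^2=\sum_{k\ge0}\frac{|F^{(k)}(0)|^2}{(k!)^{3/2}}.$$
By the Cauchy–Schwarz inequality,
$$|F'(0)|\le\|F\|,\qquad \sup_{|z|\le r}|F(z)|\le\|F\|\Big(\sum_k r^{2k}/\sqrt{k!}\Big)^{1/2}.\tag{2.1}$$

Let $\Theta$ be a set of parameters with $|\mu_j|\le R$ and $t_j\le R$. Taking $x=\sqrt k$ in $EX^{2k}\le(2k)!\,x^{-2k}E\cosh(xX)$ gives $EX^{2k}\le C_0^k\,k!$, where $C_0=4e^{K+R+(\tau+R)/2}$. Put $\Sigma=\sum_{k\ge1}C_0^k/\sqrt{k!}$.

Fix $0<\delta\le1/2$ with $J:=\lceil8\log(1/\delta)\rceil\le n$. Following Nemirovsky and Yudin (1983), form $J$ disjoint blocks of $\lfloor n/J\rfloor$ observations. Let $\hat M_b(z)$ be the average of $e^{zX_i}$ over block $b$, and let $\lambda=2(\Sigma/\lfloor n/J\rfloor)^{1/2}$. Define
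$$\mathcal C_n=\big\{\theta\in\Theta:\ \text{for some }f\in\mathcal F,\ \|\hat M_b-M_\theta M_f\|\le\lambda\text{ for more than }J/2\text{ blocks}\big\}.\tag{2.2}$$

If $\Theta$ is compact, so is $\mathcal C_n$. We then form a list $\hat\Lambda_L$ of $L$ points of $\mathcal C_n$. The first is arbitrary, and each later one maximizes the distance $d$ to the earlier ones. If $\mathcal C_n$ is empty, the list is arbitrary. We write $d(\theta,\Lambda)$ for the distance from $\theta$ to the nearest entry of a list $\Lambda$.

## 3 Sparse Mixture Density Estimation

### 3.1 Non-asymptotic upper bounds

Assume that

- **(H.3):** $\Theta_0$ is a compact set of $\Gamma$-prime parameters for some $\Gamma$, and $v:=\min_{\Theta_0}v(\theta)>0$.

**Theorem 2.** *Assume (H.1)–(H.3), and let $L=\lfloor\tau/v\rfloor+1$. There are a compact neighbourhood $\Theta$ of $\Theta_0$ and a constant $C$ with the following properties.*

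*(a) For all $\theta_0,\dots,\theta_L\in\Theta$ and $f_0,\dots,f_L\in\mathcal F$,*
$$\min_{i\ne l}d(\theta_i,\theta_l)^L\le C\max_{i,l}\|M_{\theta_i}M_{f_i}-M_{\theta_l}M_{f_l}\|.$$

*(b) For all $\theta\in\Theta$ and $f\in\mathcal F$, with probability at least $1-\delta$,*
$$d(\theta,\hat\Lambda_L)\le C\Big(\frac{\log(1/\delta)}n\Big)^{1/(2L)}.$$

*Both statements remain true when $\Theta$ is replaced by a compact subset, such as $\Theta_0$.*

**Remark.** Consider any compact region of parameters with $s\ge3$ and positive spread. By Lemma 1(b) and inner regularity, $\Theta_0$ can be chosen to fill all but an arbitrarily small part of its volume.

### 3.2 Lower bounds

**Theorem 3.** *Let $\theta^\circ$ have $s\ge3$ components, and put $\Delta=\max_j|\mu_j-m(\theta^\circ)|$. Let $L\ge1$ be an integer with*
$$(L-1)v(\theta^\circ)\le\tau,\qquad (L-1)\Delta\le K .$$
*Suppose that $\Theta$ contains all parameters with the components of $\theta^\circ$ and sufficiently close weights.*

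*(a) For each $N$ there is $c>0$ such that, for all $n$, every estimated list $\hat\Lambda$ with at most $N$ entries satisfies*
$$\sup_{\theta\in\Theta,\,f\in\mathcal F}P\big(d(\theta,\hat\Lambda)\ge c\,n^{-1/(2L)}\big)\ge\tfrac14 .$$

*(b) If $L\ge2$, there is $c>0$ such that, for all $n$, every estimated list with fewer than $L$ entries satisfies*
$$\sup_{\theta\in\Theta,\,f\in\mathcal F}P\big(d(\theta,\hat\Lambda)\ge c\big)\ge\tfrac1L .$$

**Corollary 1.** *In Theorem 2, suppose that the minimum spread is attained at some $\theta^\circ$ with at least three components, and that $K\ge(L-1)\Delta$. Then the shortest uniformly consistent list on $\Theta\times\mathcal F$ has exactly $L=\lfloor\tau/v\rfloor+1$ entries. For lists of any fixed length $N\ge L$, the minimax rate in probability is exactly $n^{-1/(2L)}$.*

Theorem 3 also shows why unequal variances matter. If $v(\theta^\circ)=0$, it applies with $\tau=0$ and any $L$, provided $K$ is large. Bounded errors can then force an arbitrarily long list and an arbitrarily small exponent. Under (H.3), bounded errors of any size give $L=1$.

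### 3.3 Support identification

When $\tau$ is below the spread, the estimator need not know $s$, a lower bound on the weights, or the set of prime parameters. Let the dictionary be any subset, finite or infinite, of a compact set $\mathcal B\subset\mathbb R\times(0,\infty)$. In (2.2), take $\Theta$ to be all finite mixtures from the dictionary. Let $\hat\theta$ be an element of $\mathcal C_n$ with the fewest components.

**Theorem 4.** *Let $\theta^*\in\Theta$ have non-collinear components, generic weights and spread $v(\theta^*)>\tau$. There is $C=C(\theta^*,\mathcal B,\tau,K)$ such that, for every $f\in\mathcal F$, with probability at least $1-\delta$,*
$$d(\hat\theta,\theta^*)\le r_n:=C\sqrt{\log(1/\delta)/n}.$$
*Suppose also that the means in the dictionary are at least $a$ apart and that $r_n<\min(1,a)$. On the same event, $\hat\theta$ selects exactly the true components, and*
$$\|h_{\hat\theta}-h_{\theta^*}\|_1\le\sum_j|\hat\beta_j-\beta_j^*|\le r_n .$$

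The bound does not involve $W$, and the error need not shrink as $n$ grows.

## 4 An Example

The multi-modal Gaussian mixture of Yang et al. (2019, Section 4.2) has eight components. Their means are $4.5,10,13,18.5,24,27,32.5,38$, and their standard deviations are $1,1,0.8,0.6,0.4,0.6,0.8,1.2$. In the lattice $\Gamma=0.5\,\mathbb Z\times0.04\,\mathbb Z$, the exponents are
$$(9,25),\ (20,25),\ (26,16),\ (37,9),\ (48,4),\ (54,9),\ (65,16),\ (76,36).$$

This mixture is $\Gamma$-prime for all positive weights. The upper boundary of the convex hull of the exponents is the single edge from $(9,25)$ to $(76,36)$. That edge has no interior lattice point, since $\gcd(67,11)=1$. In a factorization, the hulls of the two factors add up to this hull. One factor therefore has a single point as its upper boundary. Its hull cannot be a vertical segment, because the original hull has no vertical edge. So that factor is a unit.

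The spread is $1.44-0.16=1.28$. For independent errors and large enough $K$, Corollary 1 gives the following.

| Error proxy | Shortest consistent list | Minimax rate |
|---|---|---|
| $0\le\tau<1.28$ | 1 | $n^{-1/2}$ |
| $1.28\le\tau<2.56$ | 2 | $n^{-1/4}$ |
| $2.56\le\tau<3.84$ | 3 | $n^{-1/6}$ |

Three of the variances are repeated, and no gap between consecutive variances exceeds $0.44$. The thresholds depend only on the total spread.

## 5 Summary and Discussions

A sparse Gaussian mixture with unequal variances can be deconvolved without knowing the error law. The least favourable error is a convolution of perturbed copies of the signal, each centered and stripped of its smallest variance. A proxy $\tau$ leaves room for $\lfloor\tau/v\rfloor$ such copies, and this number determines both the list length and the rate.

The constants in Theorems 2 and 4 come from compactness and are not explicit. We do not claim that (2.2) can be computed in polynomial time. Explicit constants, efficient algorithms and the sharp threshold in $\mathbb R^d$ are left for future study.

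## Appendix A: Technical Details

The class $\mathcal F$ is weakly compact. Weak convergence in it implies locally uniform convergence of $M_f$, by the uniform exponential moments. Every $f\in\mathcal F$ satisfies
$$|M_f(z)|\le\exp\big(K|\operatorname{Re}z|+\tau(\operatorname{Re}z)^2/2\big).\tag{A.1}$$

Each algebraic argument below involves finitely many exponents, so we may take $\Gamma\cong\mathbb Z^k$. Letting $z\to+\infty$ shows that the functions $z^a\chi_\gamma(z)$ are linearly independent. Hence the ring $\mathbb R[z][\Gamma]$ of combinations with polynomial coefficients is $\mathbb R[z,x_1^{\pm1},\dots,x_k^{\pm1}]$, where the $x_i$ are the $\chi_\gamma$ for a basis of $\Gamma$.

Order the exponents lexicographically, with $t$ first. The largest exponents add under multiplication, and so do the smallest. This has two consequences.

- **(F1)** $t^\pm(AB)=t^\pm(A)+t^\pm(B)$.
- **(F2)** If $P\in\mathbb R[\Gamma]$ divides $Q\in\mathbb R[z][\Gamma]$, and $Q$ uses only exponents of $P$, then $Q=p(z)P$ for a polynomial $p$.

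A set of points with multiplicities is *thin* if it has $o(r^2)$ points in the disc $|z|\le r$. We first prove three preliminary lemmas.

**Lemma 2.** *If nonzero $P,Q\in\mathbb R[z][\Gamma]$ are coprime, their common zeros, counted with the smaller of the two multiplicities, are thin.*

### Proof of Lemma 2

After multiplication by units, $P$ and $Q$ are coprime polynomials in $z,x_1,\dots,x_k$, of total degrees $p$ and $q$. Let $R_m$ be the space of polynomials of degree at most $m$. Its dimension is $N_m=\binom{m+k+1}{k+1}$.

For $m\ge p+q$, coprimality gives $PR_{m-p}\cap QR_{m-q}=PQR_{m-p-q}$. So the subspace $PR_{m-p}+QR_{m-q}$ of $R_m$ has dimension
$$N=N_{m-p}+N_{m-q}-N_{m-p-q}.$$
The codimension $N_m-N$ is a second difference of the polynomial $m\mapsto N_m$. Thus $(N_m-N)/N=O(m^{-2})$.

Regard a basis of this subspace as entire functions of $z$. They are linearly independent, so their Wronskian $\mathcal W$ is not identically zero. Wronskians satisfy
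$$\operatorname{Wr}(u\psi_1,\dots,u\psi_N)=u^N\operatorname{Wr}(\psi_1,\dots,\psi_N).$$
A common zero of $P$ and $Q$ of multiplicity $\nu$ is therefore a zero of $\mathcal W$ of multiplicity at least $N\nu$.

By the Cauchy–Binet formula, $\mathcal W$ is a linear combination of the Wronskians of $N$-element subsets of the $N_m$ monomials. Each of these is a polynomial in $z$ times the product of the exponential factors of its monomials. Divide $\mathcal W$ by the product of the exponential factors of all $N_m$ monomials. This does not change the zeros, and it leaves only $N_m-N$ reciprocal exponential factors in each term. The quotient $\mathcal W_0$ satisfies
$$\log\max_{|z|\le r}|\mathcal W_0(z)|\le Cm(N_m-N)r^2+O_m(\log r),$$
with $C$ independent of $m$.

Let $\nu(r)$ count the common zeros in $|z|\le r$. Jensen's formula gives
$$\limsup_{r\to\infty}\frac{\nu(r)}{r^2}\le C'\,\frac{m(N_m-N)}N=O(1/m).$$
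Letting $m\to\infty$ completes the proof. ∎

**Lemma 3.** *Let $f,f'\in\mathcal F$, and let $A,B\in\mathbb R[\mathbb R^2]$ be nonzero at the origin. Suppose that $\Phi:=M_f/A=M_{f'}/B$ has a thin set of poles. Then $\tau\ge t^+(A)-t^-(B)$.*

### Proof of Lemma 3

Suppose that $T:=t^+(A)-t^-(B)>\tau$. Choose $0<\alpha<\pi/4$ with $T\cos2\alpha>\tau$, and consider the rays $z=i^kre^{\pm i\alpha}$, $0\le k\le3$.

On each ray, $\operatorname{Re}z$ is a nonzero multiple of $r$, and $\operatorname{Re}(z^2)=(-1)^kr^2\cos2\alpha$. So a single term dominates in each of $A$ and $B$. By (A.1), using $A$ for even $k$ and $B$ for odd $k$,
$$\log|\Phi(i^kre^{\pm i\alpha})|\le O(r)+\frac{r^2}2\times\begin{cases}\tau\cos^2\alpha-t^+(A)\cos2\alpha,&k\text{ even},\\[2pt] \tau\sin^2\alpha+t^-(B)\cos2\alpha,&k\text{ odd}.\end{cases}$$
Adding the four bounds gives
$$\log\prod_{k=0}^3|\Phi(i^kre^{\pm i\alpha})|\le-(T\cos2\alpha-\tau)r^2+O(r).\tag{A.2}$$

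Let $a_1,a_2,\dots$ be the poles of $\Phi$ with multiplicity, and put $H(w)=\prod_l(1-w/a_l^4)$. The counting function of the points $a_l^4$ is $\nu(u)=o(\sqrt u)$. So the product converges, and
$$\log|H(w)|\le\int_0^\infty\frac{|w|\,\nu(u)}{u(u+|w|)}\,du=o(|w|^{1/2}).$$

The function $H(z^4)\prod_{k=0}^3\Phi(i^kz)$ is entire. It is a quotient of entire functions of order at most two, so its order is at most two. It is invariant under $z\mapsto iz$, so it equals $\Psi(z^4)$ for an entire $\Psi$ of order at most $1/2$.

By (A.2), $\Psi$ tends to zero along the two rays $\arg w=\pm4\alpha$. These cut the plane into two sectors, each of opening less than $2\pi$. The Phragmén–Lindelöf principle shows that $\Psi$ is bounded in both. Hence $\Psi\equiv0$, which contradicts $\Psi(0)=\Phi(0)^4\ne0$. ∎

The next lemma is the core of the upper bounds.

**Lemma 4.** *Let $L\ge1$. For $0\le i\le L$, let $\theta_{i,k}\to\theta_i$ as $k\to\infty$, where each $\theta_i$ is $\Gamma$-prime and $Lv(\theta_i)>\tau$. Let $f_{i,k}\in\mathcal F$, and put*
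$$G_{i,k}=M_{\theta_{i,k}}M_{f_{i,k}},\qquad \epsilon_k=\max_{i,l}\|G_{i,k}-G_{l,k}\|,\qquad \eta_k=\min_{i\ne l}d(\theta_{i,k},\theta_{l,k}).$$
*If all $\eta_k>0$, then $\epsilon_k/\eta_k^L$ does not tend to zero.*

### Proof of Lemma 4

Suppose that $\epsilon_k=o(\eta_k^L)$, and recall that $\eta_k\le1$. We pass to subsequences freely. We may assume that $f_{0,k}\to f\in\mathcal F$, so that $G_{0,k}\to G:=M_{\theta_0}M_f$ locally uniformly. Since the errors are centered, (2.1) gives
$$|m(\theta_{i,k})-m(\theta_{l,k})|\le\epsilon_k.\tag{A.3}$$

*Step 1: the limits.* For a parameter $\theta$, let $a(\theta)=(\beta_j,\mu_j,t_j-\bar t)_j$ and $P_\theta=e^{-\bar tz^2/2}M_\theta$. The function $P_\theta$ depends smoothly on $a(\theta)$. Abbreviate $P_{\theta_i}$ and $P_{\theta_{i,k}}$ by $P_i$ and $P_{i,k}$. Divisibility is understood after removing an exponential factor, so that the exponents lie in $\Gamma$. This does not affect zeros.

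Suppose that $P_i=c\chi_\gamma P_l$. The value at zero gives $c=1$. The equality of the means and the centering of the variances then give $\gamma=0$. By primality, any two of the $P_i$ are therefore equal or coprime.

*Step 2: the tangent functions.* Let $i\ne l$ and $P_i=P_l$. Label the components so that $a(\theta_{i,k})$ and $a(\theta_{l,k})$ have the same limit. Their $\ell_1$-distance $\rho_k$ is at least $\eta_k$. We may assume that their difference divided by $\rho_k$ converges to a nonzero vector $(\dot\beta_j,\dot\mu_j,\dot t_j)_j$. Then, locally uniformly,
$$\frac{P_{i,k}-P_{l,k}}{\rho_k}\to Q_{il}:=\sum_j\Big(\dot\beta_j+\beta_j\dot\mu_jz+\tfrac12\beta_j\dot t_jz^2\Big)\chi_{(\mu_j,\,t_j-\bar t)}.\tag{A.4}$$

We claim that $P_i$ does not divide $Q_{il}$. Otherwise (F2) gives constants with $\dot\beta_j=c_0\beta_j$, $\dot\mu_j=c_1$ and $\dot t_j=c_2$ for all $j$. The weights sum to one, so $c_0=0$. By (A.3) and $\epsilon_k/\rho_k\to0$, we get $c_1=0$. The identity $\sum_j\beta_j(t_j-\bar t)=0$ gives $c_2=0$. The limiting vector would then be zero, which is false.

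So $P_i$ and $Q_{il}$ are coprime. Also, $P_i$ is coprime to its derivative $P_i'$. This follows from (F2), because $P_i$ has at least two distinct exponents.

*Step 3: the bad zeros.* Call a zero of $P_i$ *bad* if it is also a zero of $P_i'$, of some $P_l\ne P_i$, or of some $Q_{ll'}$ with $P_l=P_{l'}=P_i$. By Lemma 2, the bad zeros are thin. They remain thin when counted with their multiplicities in $P_0\cdots P_L$, because
$$\operatorname{ord}_\zeta P_i\le1+\min(\operatorname{ord}_\zeta P_i,\operatorname{ord}_\zeta P_i').$$

*Step 4: the other zeros.* Fix a zero $\zeta$ of $P_i$ that is not bad, and let $I=\{l:P_l=P_i\}$. The product $P_0\cdots P_L$ vanishes at $\zeta$ to order exactly $|I|$. By Hurwitz's theorem, $P_{l,k}$ has a zero $\zeta_{l,k}\to\zeta$ for each $l\in I$.

For distinct $l,l'\in I$ and large $k$, (A.4) and $Q_{ll'}(\zeta)\ne0$ give
$$c\eta_k\le|P_{l',k}(\zeta_{l,k})|\le C|\zeta_{l,k}-\zeta_{l',k}|,$$
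with constants depending on $\zeta$. Since $G_{l,k}(\zeta_{l,k})=0$, (2.1) also gives $|G_{0,k}(\zeta_{l,k})|\le C\epsilon_k$.

For $0\le p\le|I|-1\le L$, the divided difference of $G_{0,k}$ at any $p+1$ of these nodes is therefore $O(\epsilon_k/\eta_k^p)=o(1)$. By Cauchy's integral formula, the same divided difference converges to $G^{(p)}(\zeta)/p!$. So $G$ vanishes at $\zeta$ to order at least $|I|$.

*Step 5: conclusion.* Let $A=M_{\theta_1}\cdots M_{\theta_L}$. By Steps 3 and 4, the function
$$\frac{M_f}A=\frac G{M_{\theta_0}\cdots M_{\theta_L}}$$
has a thin set of poles. Lemma 3 with $B=A$, together with (F1), gives $\tau\ge\sum_{i=1}^Lv(\theta_i)>\tau$. This is a contradiction. ∎

### Proof of Lemma 1

We use Bertini's theorem in the following form (Jouanolou, 1983, Théorème 6.3). Let a morphism from a smooth irreducible complex variety to $\mathbb P^{s-1}$ have image of dimension at least two. Then the preimage of a hyperplane is reduced and irreducible, for all hyperplanes outside a proper algebraic set.

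(a) Identify $\Gamma$ with $\mathbb Z^k$. The monomials with exponents $\gamma_j-\gamma_1$ define a morphism $(\mathbb C^*)^k\to\mathbb P^{s-1}$. The dimension of its image is the rank of the group generated by these exponents, which is at least two. So $\sum_jc_j\chi_{\gamma_j-\gamma_1}$ is irreducible in $\mathbb C[\Gamma]$ unless $c$ is a zero of a certain nonzero homogeneous polynomial. Such a polynomial cannot vanish on the whole simplex.

(b) Some vector $c$ with algebraically independent ratios avoids this exceptional set. Any two algebraically independent $(s-1)$-tuples are conjugate under an automorphism of $\mathbb C$, and automorphisms preserve irreducibility. So every combination with non-collinear exponents and algebraically independent coefficient ratios is irreducible over $\mathbb C$, for every finitely generated $\Gamma$ containing its exponents. Any factorization takes place in such a group. This proves the first claim.

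Now let $Q\ne0$ be a multiple of $M_\theta$ with at most $s$ terms. Scale one coefficient to one, and let $\mathbb K$ be the field generated by the coefficients. Factors that are irreducible over the algebraic closure $\overline{\mathbb K}\subset\mathbb C$ remain irreducible over $\mathbb C$. Hence all ratios $\beta_j/\beta_1$ lie in $\overline{\mathbb K}$, and $\mathbb K$ has transcendence degree at least $s-1$.

So $Q$ has exactly $s$ terms, with algebraically independent ratios. Its exponents are not collinear, since their convex hull contains a translate of the hull of the $\gamma_j$. By the first paragraph, $Q$ is irreducible. It is therefore a unit times $M_\theta$.

(c) Let $\Gamma_0$ be generated by $\gamma_2-\gamma_1$ and $\gamma_3-\gamma_1$. Under multiplication, the widths of the sets of exponents along any $\mathbb Q$-linear functional add. So the factors of $M_\theta/\chi_{\gamma_1}$ have, up to units, exponents in $\mathbb Q\Gamma_0$. Any given factorization thus takes place in $\mathbb R[N^{-1}\Gamma_0]$ for some $N$. There the function is $\beta_1+\beta_2x^N+\beta_3y^N$. This defines a smooth projective plane curve and is irreducible. ∎

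### Proof of Theorem 1

Both $A$ and $B$ divide moment generating functions, so they have no real zeros. We normalize $A(0)=B(0)=1$. Both are then positive on $\mathbb R$.

(a) The means agree because the errors are centered. We have $AM_f=BM_{f'}$. So the order of a pole of $M_{f'}/A=M_f/B$ is at most the smaller of the orders of $A$ and $B$ there. By Lemma 2, the poles are thin. Lemma 3, applied to the pairs $(A,A)$, $(A,B)$, $(B,A)$ and $(B,B)$, gives $\tau\ge D(\theta,\theta')$.

(b) Let $\eta=(\tau-D)/2$. Multiply $A$ and $B$ by a common $\chi_\gamma$ so that all their variance exponents lie in $[\eta,D+\eta]$. They are then the moment generating functions of signed Gaussian mixtures $a$ and $b$, each of integral one. We construct a probability density $q$ for which $a*q$ and $b*q$ are positive.

Take $q\propto e^{-U}$, where $U$ is convex and $U'$ is $(1/\eta)$-Lipschitz. Fix $x$, and put $p=U'(x)$ and $\psi(y)=q(x-y)/q(x)$. Then $(a*q)(x)=q(x)\int a\psi$.

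*Large slopes.* The same term dominates $A$ and $a$ at $+\infty$, and its coefficient is positive. So $a>0$ on some $[y_0,\infty)$ with $y_0\ge0$. For $y\le y_0+2$,
$$(\log\psi)'(y)=U'(x-y)\ge p':=p-(y_0+2)/\eta .$$
If $p'\ge0$, it follows that
$$\int a\psi\ge\psi(y_0)\Big(e^{p'}\int_{y_0+1}^{y_0+2}a-\|a\|_1\Big).$$
This is positive for large $p$. The same argument applies at $-\infty$, and to $b$. Thus there is $p_0$, independent of $U$, such that both convolutions are positive wherever $|U'|\ge p_0$.

*Small slopes.* For $0<\kappa\le1/\eta$, choose $U$ even, with $U''=\kappa$ on $|x|<2p_0/\kappa$ and $U''=1/\eta$ elsewhere. If $|p|\le p_0$, then $|x|\le p_0/\kappa$. In that case $\psi(y)=e^{py-\kappa y^2/2}$ for $|y|\le p_0/\kappa$, and convexity gives $\psi(y)\le e^{py}$ for all $y$. By dominated convergence, $\int a\psi\to A(p)$ and $\int b\psi\to B(p)$ as $\kappa\to0$, uniformly in $|p|\le p_0$. So both convolutions are positive everywhere when $\kappa$ is small.

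Let $f=b*q$ and $f'=a*q$. These are probability densities, and $h_\theta*f=h_{\theta'}*f'$. They have the same mean, so a common translation centers both.

The choice of $U$ gives $M_q(x)\le Ce^{C|x|+\eta x^2/2}$. Hence $M_f$ and $M_{f'}$ are at most $C'e^{C'|x|+\tau x^2/2}$ on $\mathbb R$. They are smooth and equal to one at zero, so the leading constant can be absorbed into $e^{K|x|}$. ∎

### Proof of Theorem 2

(a) Suppose that no neighbourhood and constant work. Then for each large $k$ the inequality fails with $C=k$, for some parameters within Euclidean distance $1/k$ of $\Theta_0$. Along a subsequence these converge to points of $\Theta_0$. Since $Lv>\tau$, this contradicts Lemma 4.

(b) At the true $(\theta,f)$,
$$E\|\hat M_b-M_\theta M_f\|^2=\frac1{\lfloor n/J\rfloor}\sum_{k\ge1}\frac{\operatorname{Var}(X^k)}{(k!)^{3/2}}\le\frac{\lambda^2}4 .$$
So each block violates the bound in (2.2) with probability at most $1/4$. By Hoeffding's inequality,
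$$P(\theta\notin\mathcal C_n)\le e^{-J/8}\le\delta .$$

For each $\theta'\in\mathcal C_n$, choose an error law $f_{\theta'}$ as in (2.2). Two majorities share a block, so
$$\|M_{\theta'}M_{f_{\theta'}}-M_{\theta''}M_{f_{\theta''}}\|\le2\lambda\qquad\text{for all }\theta',\theta''\in\mathcal C_n.\tag{A.5}$$

Suppose that $\theta\in\mathcal C_n$. By the farthest-point rule, the entries of $\hat\Lambda_L$ are at least $d(\theta,\hat\Lambda_L)$ apart. Apply (a) to these $L$ entries and $\theta$. By (A.5), $d(\theta,\hat\Lambda_L)^L\le2C\lambda$. Finally, $\lambda^2\le80\,\Sigma\log(1/\delta)/n$. ∎

### Proof of Theorem 3

Write $m=m(\theta^\circ)$ and $t_*=\min_jt_j$. Since $s\ge3$, there is a vector $b\ne0$ with
$$\sum_jb_j=\sum_jb_j\mu_j=0,\qquad |b_j|\le\beta_j .$$
Let $\theta_u$ have weights $\beta+ub$. Choose $0<u_0\le1/3$ so small that $\theta_u\in\Theta$ and $d(\theta_u,\theta_{u'})\ge c_1|u-u'|$ for $|u|,|u'|\le u_0$, with $c_1>0$. Every $\theta_u$ has mean $m$, and $M_{\theta_u}=P+uQ$ with $P=M_{\theta^\circ}$ and $Q=\sum_jb_j\chi_{\gamma_j}$.

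The function $(P+uQ)/\chi_{(m,t_*)}$ is the moment generating function of a centered law. It is at most $e^{\Delta|x|+v(\theta^\circ)x^2/2}$ on $\mathbb R$. So a convolution of $L-1$ such laws lies in $\mathcal F$. For $u_1,\dots,u_L\in[-u_0,u_0]$, let $g$ be the density with
$$M_g=\chi_{(m,t_*)}^{1-L}\prod_{i=1}^L(P+u_iQ).\tag{A.6}$$
Then, for each $i$, we have $g=h_{\theta_{u_i}}*f_i$ for some $f_i\in\mathcal F$.

(b) Fix distinct $u_1,\dots,u_L$, and let $2c$ be the smallest distance between the $\theta_{u_i}$. These $L$ parameters can produce the same law of the data. A list with fewer than $L$ entries misses at least one of them by $c$. So some $\theta_{u_i}$ is missed with probability at least $1/L$.

(a) Let $\epsilon=u_0n^{-1/(2L)}$, and let $T_L$ be the Chebyshev polynomial. For $|w|\le1/2$, the equation $T_L(u/\epsilon)=w$ has $L$ roots $u_1(w)<\dots<u_L(w)$ in $[-\epsilon,\epsilon]$. Let $g_w$ be the corresponding density (A.6). We have
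$$\prod_i(u-u_i(w))=2^{1-L}\epsilon^L\big(T_L(u/\epsilon)-w\big).$$
So only the last elementary symmetric function of the roots depends on $w$, and
$$M_{g_w}-M_{g_0}=\pm2^{1-L}\epsilon^Lw\,\chi_{(m,t_*)}^{1-L}\,Q^L .$$

Expand both sides as Gaussian mixtures indexed by $(j_1,\dots,j_L)$. The weights of $g_0$ are at least $2^{-L}\prod_i\beta_{j_i}$. The coefficients of $Q^L$ are at most $\prod_i\beta_{j_i}$ in absolute value. Hence $|g_w-g_0|\le\epsilon^Lg_0$ pointwise. The chi-square divergence is then at most $\epsilon^{2L}\le1/(9n)$, and
$$\sup_{\mathcal A}\big|g_w^{\otimes n}(\mathcal A)-g_0^{\otimes n}(\mathcal A)\big|\le\tfrac12\sqrt{e^{1/9}-1}<\tfrac14 .$$

Take $2N$ equally spaced values of $w$ spanning $[-1/2,1/2]$. Since $|T_L'|\le L^2$ on $[-1,1]$, the parameters $\theta_{u_L(w)}$ are at least $2r$ apart, where $r=c_1\epsilon/(4NL^2)$. A list of $N$ entries misses at least $N$ of them by $r$. So one of them is missed with probability at least $1/2$ under $g_0^{\otimes n}$. It is then missed with probability at least $1/4$ under its own law $g_w^{\otimes n}$. ∎

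Corollary 1 follows by combining Theorems 2 and 3.

### Proof of Theorem 4

We claim that
$$d(\theta,\theta^*)\le C\|M_\theta M_f-M_{\theta^*}M_{f'}\|\tag{A.7}$$
for all $f,f'\in\mathcal F$ and all $\theta$ with at most $s$ components in $\mathcal B$. Here $s$ is the number of components of $\theta^*$.

Suppose not, and take $\theta_k,f_k,f_k'$ violating (A.7) with $C=k$. Along a subsequence, the weights, the components and the error laws converge. Dropping zero weights and merging equal components gives a parameter $\theta_\infty$ with at most $s$ components. Since $d\le1$, the limits satisfy $h_{\theta_\infty}*f=h_{\theta^*}*f'$.

By Lemma 1(b), $M_{\theta^*}$ is irreducible. If it did not divide $M_{\theta_\infty}$, we would have $D(\theta^*,\theta_\infty)\ge v(\theta^*)>\tau$, contrary to Theorem 1(a). So it divides $M_{\theta_\infty}$, and Lemma 1(b) shows that the quotient is a unit.

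Thus $\theta_\infty$ has exactly $s$ components, and nothing was dropped or merged. So $\theta_k\to\theta_\infty$ in the parameter space. The limit is $\mathbb R^2$-prime and has spread $v(\theta^*)$. This contradicts Lemma 4 with $L=1$, and proves (A.7).

As in the proof of Theorem 2, $\theta^*\in\mathcal C_n$ with probability at least $1-\delta$. On this event $\hat\theta$ has at most $s$ components. Then (A.5) and (A.7) give $d(\hat\theta,\theta^*)\le2C\lambda$, which is the first assertion.

If this distance is less than $\min(1,a)$, the two mixtures have the same number of components, and matched means differ by less than $a$. Matched components are therefore the same dictionary element. The remaining bounds follow from the definition of $d$ and the triangle inequality. ∎
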